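# Limits of Threshold Policies for Optimal Fidelity Selection in Human-in-the-loop Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many queue-length thresholds are needed to advise a human operator on the fidelity of her work. In the discounted semi-Markov model of Gupta and Srivastava, with a queue that never empties, three thresholds per cognitive state suffice when the mean sojourn times of the actions satisfy a gap condition. We relax that condition by a parameter $\kappa\in[0,1]$, where $\kappa=1$ is the original and $\kappa=0$ requires no gap. Fix a bound $\rho\le1/4$ on the expected discount factor per decision. We prove that the worst-case normalized loss of the best policy with $k\ge3$ switches per cognitive state has exact order $\min\{\ln(1/\kappa)/k^2,\,1/k\}$. Thus the constant in their condition cannot be lowered, even if any fixed number of thresholds is allowed. We give two further examples for every $\kappa<1$. With two cognitive states, any finite sequence of high and normal fidelity can be optimal on consecutive queue lengths. With deterministic service times, enough cognitive states and small $\rho$, the number of switches is still unbounded. The examples remain valid when the queue can empty.

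## 1 Introduction

A human operator who screens luggage or reviews video must balance care against delay. Careful work earns more, but it lengthens the queue and changes her cognitive state, which in turn changes her speed. A decision support system can recommend a fidelity level for each task. Its advice is easier to trust and to fit to an individual when a few thresholds describe it.

Gupta and Srivastava [1] formulate this problem as a semi-Markov decision process (SMDP). They prove that, as the queue grows, an optimal policy passes once through high fidelity, normal fidelity, resting and skipping. Their theorem requires a gap between the mean sojourn times of these actions, and their numerical examples show that an action can reappear for other parameters.

The gap is obtained from coarse bounds on the value function, so there seems to be room for improvement. A much smaller gap might suffice, or a few extra thresholds might compensate for a smaller one. We show that neither is true in the worst case, and we determine how much extra thresholds can recover.

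The obstruction is as follows. The value after a service is convex in the queue length, with a kink wherever the next decision changes. High and normal fidelity lead to different states, and so inherit different kinks. When these kinks interlace, the preference between the two levels oscillates. The gap contributes a linear term that suppresses the oscillation, and the gap in [1] is just large enough to do so.

We make three contributions, all under the standing assumptions of [1] as formalized in Section 5.

1. We find the order of the worst-case loss of policies with $k$ switches, jointly in $k$ and the relaxation $\kappa$ of the gap, for each fixed discount bound $\rho\le1/4$.
2. For every $\kappa<1$, we realize every finite sequence of fidelity levels as part of the optimal policy of an operator with two cognitive states.
3. For every $\kappa<1$, we obtain arbitrarily many switches with deterministic service times, using many cognitive states and strong discounting.

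Section 2 reviews earlier work, and Section 3 describes the model. Section 4 works through a small example. Section 5 states the results, Section 6 concludes, and the appendices contain the detailed proofs.

## 2 Related Work

Queues with a workload-dependent human server are studied in [2]. The closest work to ours is [1], whose threshold theorem is invoked in the experimental study [3]. Threshold results for a human review queue with exponential service appear in [4]. For the model of [1], the only negative evidence we know is numerical [1, Fig. 4]. Our upper bound builds on the method of [1], which compares actions through bounds on the slope of the value function.

Monotone service selection in M/G/1 queues is classical [5, 6]. Kaufman and Lewis [7] show that maintenance decisions for a deteriorating server need not be monotone in the queue length. In contrast, we locate the failure of monotonicity relative to a sufficient condition and quantify its cost.

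Policies that are constant on intervals of a counter are studied for one-counter decision processes in [8]. Optimal strategies in solvency games can even be aperiodic [9]. Those works concern reachability and ruin, with freely chosen transitions. Our examples must respect discounting, Poisson arrivals, birth–death cognitive dynamics, unimodal mean service times and almost the full gap condition.

We borrow two ideas from piecewise-linear approximation: the inverse-square error rate for convex functions [10, 11], and geometrically spaced breakpoints [12]. Lemma 2 below is a variant of these results.

## 3 Background and Problem Formulation

This section recalls the model of [1]. We take an infinite buffer, as its structural analysis does, and let the small time step of its cognitive chain tend to zero.

### 3.1 Problem Setup

Tasks form a Poisson stream of rate $\lambda$. When tasks are present, the operator can serve one with high fidelity ($H$), serve one with normal fidelity ($N$), rest ($R$), or skip one ($S$). Otherwise she waits ($W$). In line with the Yerkes–Dodson law, her mean service time is smallest at a cognitive state $x^*$ and does not decrease as she moves away from it.

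### 3.2 Mathematical Modeling

An *instance* of the SMDP $\Gamma$ has the following components.

(i) The state is $(q,x)$, where $q$ is the queue length and the cognitive state $x$ lies in a finite set of consecutive integers.

(ii) For $q\ge1$, the actions $H,N,S$ are admissible, and so is $R$ if $x>x^*$. For $q=0$, the only action is $W$.

(iii) During a sojourn, $x$ follows a birth–death chain with reflecting ends. Its forward and backward rates $\lambda_f(a),\lambda_b(a)\ge0$ depend only on the action. We have $\lambda_f>\lambda_b$ under $N$ and $H$, and $\lambda_f(H)>\lambda_f(N)$. Actions $R$ and $W$ share rates with $\lambda_b>\lambda_f$, and $S$ leaves $x$ unchanged. The queue gains the arrivals during the sojourn and loses one task under $H,N,S$.

(iv) The sojourn time $\tau$ is a constant $t_s<1/\lambda$ under $S$, the first passage time to $x^*$ under $R$, and the time to the next arrival under $W$. Under $N$ and $H$, it is drawn from a law depending on $(x,a)$. Write
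$$\mu(x,a)=\mathbb E[\tau],\qquad \mu_2(x,a)=\mathbb E[\tau^2]<\infty,\qquad \beta(x,a)=\mathbb E[\gamma^\tau].$$
Mean service times are nonincreasing for $x\le x^*$ and nondecreasing for $x\ge x^*$. Their maximum $t_{\max}$ is attained by $H$ in the highest cognitive state.

(v) The rewards satisfy $r_H>r_N\ge0=r_R=r_S=r_W$. With penalty rate $c>0$, the net immediate reward is
$$\mathcal R(q,x,a)=r_a-c\,\mu(x,a)\,q-\tfrac{c\lambda}{2}\mu_2(x,a).$$

(vi) The discount factor per unit time is $\gamma\in(0,1)$.

### 3.3 Optimal Policies and Switches

The optimal values satisfy $V^*=\max_aQ^*$, where
$$Q^*(q,x,a)=\mathcal R(q,x,a)+\mathbb E[\gamma^\tau V^*(q',x')].\tag{1}$$
Let $V^\pi$ be the value of a stationary deterministic policy $\pi$. A *switch* of $\pi$ at $x$ is an integer $q\ge1$ with $\pi(q,x)\ne\pi(q+1,x)$. Let $\Pi_k$ be the set of policies with at most $k$ switches at every $x$. The threshold policies of [1] belong to $\Pi_3$.

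We also use a *frozen problem*, in which $z=cq$ is held fixed:
$$g(z,x,a)=r_a-z\mu(x,a)+\mathbb E[\gamma^\tau v(z,x')],\qquad v(z,x)=\max_{a\ne W}g(z,x,a).\tag{2}$$
Lemma 4 shows that (2) is the limit of (1) as $c\to0$.

## 4 Numerical Illustration

The construction of Appendix E can be checked by hand when $\rho=1/4$, $k=3$ and $\kappa=1/96$. The rewards are $r_H=1$ and $r_N=41/47$. Above $x^*=0$ lie six blocks of cognitive states. In block $i$, normal fidelity takes time $1/48$ and high fidelity takes time $(1+2^{i-1})/48$.

In the limit used in that appendix, block $i$ changes from $H$ to $N$ at $z_i=288/(47\cdot2^{i-1})$. A short service from $x^*$ ends in an even block under $H$ and in an odd block under $N$. This gives
$$g(z,0,H)-g(z,0,N)=\frac1{376}-\frac z{3456}-\frac{\Psi(z)}{188},\qquad \Psi(z)=\sum_{i=1}^6(-1)^{i+1}\Big(1-\frac z{z_i}\Big)^+.$$

| $47z$ | 9 | 18 | 36 | 72 | 144 | 288 |
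|---|---|---|---|---|---|---|
| $\Psi(z)$ | 21/32 | 5/16 | 5/8 | 1/4 | 1/2 | 0 |
| $1128\,[g(z,0,H)-g(z,0,N)]$ | −1 | 1 | −1 | 1 | −1 | 1 |
| Best action at $x^*$ | $N$ | $H$ | $N$ | $H$ | $N$ | $H$ |

Each block has a single threshold between the fidelity levels, yet the recommendation at $x^*$ alternates. The next section shows that this persists arbitrarily close to the condition of [1].

## 5 Structural Limits of the Optimal Policy

We use the assumptions of [1] in the following form.

- **(A1)** The empty-queue boundary is ignored. Thus $q$ ranges over $\mathbb Z$, and the actions and transitions of a nonempty queue apply at every $q$.
- **(A2)** At each $x$, both $\mu$ and $\mu_2$ increase strictly along the admissible actions in the order $S,R,N,H$. We call later actions in this order *slower*.
- **(A3)** $\beta(x,a)\le\rho<1$ for all $x$ and all $a\neq W$.

In [1], (A1) is the informal requirement that the queue be nonempty with high probability. Our version is the translation invariance that its proofs use. From now on, $V^*,Q^*,V^\pi$ refer to the model under (A1), and a subscript $\Gamma$ indicates the model with waiting.

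In [1], the constant $\rho$ comes from a monotone function $f$ of the mean and variance of $\tau$. Only the resulting bound (A3) enters its proofs, and this bound corresponds to $f\equiv\rho$.

Let $\Delta(x)$ be the smallest difference between the means of two admissible actions at $x$, and let $\bar\beta(x)=\max_{a\ne W}\beta(x,a)$. For $\kappa\in(0,1]$, consider the condition
$$\Delta(x)+\frac{t_s\gamma^{\mu(x,H)}}{1-\gamma^{t_{\max}}}\ \ge\ \frac{\kappa t_{\max}+(1-\kappa)t_s}{1-\rho}\,\bar\beta(x)\qquad\text{for all }x.\tag{$G_\kappa$}$$
Condition $(G_1)$ is [1, Eq. (8)]. Under it and (A1)–(A3), [1, Theorem 1] gives an optimal policy that uses $H,N,R,S$ on successive intervals of $q$. Condition $(G_\kappa)$ implies $(G_1)$ with its right side multiplied by $\kappa$.

**Remark 1.** Condition $(G_1)$ itself forces strong discounting. Where resting is admissible, $\Delta(x)\le(t_{\max}-t_s)/3$, and the second term on the left is at most $t_s\bar\beta(x)/(1-\rho)$. Hence $3\bar\beta(x)\le1-\rho\le1-\bar\beta(x)$, so $\gamma^{t_s}\le\bar\beta(x)\le1/4$. This motivates the range $\rho\le1/4$ below.

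Let $\mathcal G(\kappa,\rho)$ be the class of instances satisfying (A2), (A3) and $(G_\kappa)$. For $\kappa=0$, we impose only (A2) and (A3). Put
$$h=\frac{t_s}{1-\gamma^{t_s}},\qquad \bar h=\frac{t_{\max}}{1-\rho},\qquad \bar r=r_H+c\bar h.$$
The unit $\bar r$ is the reward of one task plus the bound of [1] on its holding cost. Define
$$\mathcal L(k,\kappa,\rho)=\sup_{\mathcal G(\kappa,\rho)}\ \inf_{\pi\in\Pi_k}\ \sup_{q\ge1,\,x}\frac{V^*(q,x)-V^\pi(q,x)}{\bar r},\qquad \phi(k,\kappa)=\min\Big\{\frac{\ln(1/\kappa)}{k^2},\frac1k\Big\},$$
with $\phi(k,0)=1/k$.

**Theorem 1 (*Loss of policies with $k$ switches*).** *Under (A1)–(A3), for all $k\ge3$, $\kappa\in[0,1]$ and $\rho\in(0,1/4]$,*
$$\frac{\rho^2}{600}\,\phi(k,\kappa)\ \le\ \mathcal L(k,\kappa,\rho)\ \le\ \frac{196\rho}{(1-\rho)^2}\,\phi(k,\kappa).$$
*The upper bound holds for every $\rho<1$. In the model with waiting, the lower bound holds unchanged, and the upper bound holds at queue length $q$ up to a term $C\rho^q$, where $C$ depends on the instance.*

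At $\kappa=1$ the loss vanishes with three switches, in agreement with [1]. For every $\kappa<1$, it is positive for every $k$. With $\kappa$ and $\rho$ fixed, a guarantee of loss $\varepsilon\to0$ takes $\Theta(\varepsilon^{-1/2})$ switches if $0<\kappa<1$, and $\Theta(\varepsilon^{-1})$ switches if no gap is assumed.

The lower bound uses many cognitive states and highly variable service times. The next two theorems show that either feature can be removed without bounding the number of switches.

**Theorem 2 (*Two cognitive states*).** *Let $\kappa\in(0,1)$, $\rho\in(0,1/4]$, $\lambda>0$ and $a_1,\dots,a_n\in\{H,N\}$. For every sufficiently large $q_0$, there is an instance in $\mathcal G(\kappa,\rho)$ with arrival rate $\lambda$ and two cognitive states in which $a_l$ is the unique optimal action at $(q_0+l,x^*)$ for $l=1,\dots,n$. This holds both under (A1) and with waiting.*

**Theorem 3 (*Deterministic service times*).** *Let $\kappa\in(0,1)$ and $k\ge1$. There exist $\rho\in(0,1/4]$ and an instance in $\mathcal G(\kappa,\rho)$ with deterministic service times in which every optimal policy has at least $2k$ switches at $x^*$. This holds both under (A1) and with waiting.*

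**Remark 2.** In Theorem 3, the service, skip and rest times are deterministic or Erlang. They therefore also satisfy the particular Gamma bound that [1] suggests for $f$, extended by continuity to zero variance.

Theorems 2 and 3 are proved in Appendices F and G. Theorem 1 rests on five lemmas.

**Lemma 1 (*Shape of the action values*).** *Assume (A1)–(A3) and fix $x$. Put $D=\rho\bar r/(1-\rho)$ and $\bar u=c\bar\beta(x)(\bar h-h)>0$. There are constants $\alpha_a,m_a$ and functions $F_a$ with*
$$Q^*(q,x,a)=\alpha_a-c(h+m_a)q+F_a(q)\qquad(q\ge1),$$
*such that:*

*(i) $F_a$ is convex and nonincreasing, takes values in $[0,D]$, and satisfies $F_a(q)-F_a(q+1)\le\bar u$;*

*(ii) under $(G_\kappa)$, $c(m_a-m_{a'})\ge\kappa\bar u$ whenever $a$ is slower than $a'$.*

*Proof.* The proof is in Appendix A. □

**Lemma 2 (*Convex approximation*).** *Let $F:[1,\infty)\to[0,D]$ be convex with slopes in $[-\bar u,0]$. Let $J\ge0$ be an integer and $J_+=\max\{J,1\}$.*

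*(i) Some convex $\hat F$ with at most $J_+$ affine pieces satisfies $0\le\hat F-F\le D/J_+$.*

*(ii) For $\kappa\in(0,1]$, some convex $\hat F$ satisfies $0\le\hat F-F\le D\ln(1/\kappa)/J_+^2$ and consists of at most $J$ affine pieces followed by a half-line on which its slopes lie in $[-\kappa\bar u,0]$.*

*Proof.* The proof is in Appendix B. □

**Lemma 3 (*Policies with few switches*).** *Assume (A1), and let $k\ge3$, $\kappa\in[0,1]$ and $\rho<1$. Every instance in $\mathcal G(\kappa,\rho)$ has a policy $\pi\in\Pi_k$ with $V^*-V^\pi\le196D\phi(k,\kappa)/(1-\rho)$ at all states.*

*Proof.* The proof is in Appendix C. □

**Lemma 4 (*Empty queue and small penalty rates*).** *Assume (A2) and (A3).*

*(i) There is a constant $C$ such that, for all $q\ge1$ and all $\pi$, both $|V_\Gamma^\pi-V^\pi|$ and $|Q^*_\Gamma-Q^*|$ are at most $C\rho^q$. It depends only on $\rho$, $\lambda$, and upper bounds on $r_H$, $c$, $\mu_2$ and $1/(1-\gamma)$.*

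*(ii) Fix $z>0$ and all data except $c$. As $c\to0$, both $Q^*(\lfloor z/c\rfloor,x,a)$ and $Q^*_\Gamma(\lfloor z/c\rfloor,x,a)$ tend to $g(z,x,a)$.*

*Proof.* The proof is in Appendix D. □

**Lemma 5 (*Alternating instances*).** *Let $k\ge3$, $\kappa\in(0,1)$ and $\rho\in(0,1/4]$. There is an instance in $\mathcal G(\kappa,\rho)$ with $r_H=1$, and there are points $z_1>\dots>z_{2k}>0$, such that $g(z_i,x^*,\cdot)$ is maximized by $H$ for odd $i$ and by $N$ for even $i$. The maximizer beats every other action by more than $\rho^2\phi(k,\kappa)/600$.*

*Proof.* The proof is in Appendix E. □

*Proof of Theorem 1.* Lemma 3 gives the upper bound, and Lemma 4(i) transfers it to the model with waiting.

For the lower bound, let $0<\kappa<1$ and take the instance of Lemma 5. Membership in $\mathcal G(\kappa,\rho)$ does not depend on $c$, and $\bar r\to1$ as $c\to0$. By Lemma 4(ii), for small $c$ the optimal action alternates at the $2k$ states $(\lfloor z_i/c\rfloor,x^*)$ in both models, with margins exceeding $\bar r\rho^2\phi/600$.

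Since $2k-1>k$, every $\pi\in\Pi_k$ chooses a wrong action at one of these states $s$. Its loss there is at least $V^*(s)-Q^*(s,\pi(s))$, and likewise with waiting.

For $\kappa=1$ the lower bound is zero. For $\kappa=0$, use $\mathcal G(e^{-k},\rho)\subseteq\mathcal G(0,\rho)$. □

## 6 Conclusions and Future Directions

The constant in the gap condition of [1] is best possible. Under any relaxation $\kappa<1$, no fixed number of thresholds describes all optimal policies, even for two cognitive states or for deterministic service times. Thresholds remain useful as approximations, and Theorem 1 gives the order of their worst-case loss for each fixed $\rho\le1/4$.

These are worst-case statements, and they do not make $(G_1)$ necessary for an individual operator. Our examples use widely separated time scales rather than the sample rates and hypergeometric laws simulated in [1]. The margins in Theorem 2 are also very small.

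Two questions remain open. The bounds of Theorem 1 differ by a factor of order $1/\rho$ as $\rho\to0$, and we have not determined the order of the loss as $\rho\to1$. It would also be useful to know how fast the loss decays when the number of cognitive states is fixed.

## Appendix A. Proof of Lemma 1 [*Shape of the action values*]

We first record two standard facts. Since $\mathbb E[\gamma^\tau|q'|]\le\rho|q|+1+\lambda t_{\max}$, the Bellman and policy-evaluation operators are contractions in the supremum norm weighted by $|q|$ plus a large constant [13, §6.10]. Hence value iteration converges from any function of at most linear growth. Iterating also gives the *residual bound*: if such a function satisfies one of these equations to within $\epsilon$ at every state, then it is within $\epsilon/(1-\rho)$ of the solution.

Define $h_0$ by
$$(1-\gamma^{t_s})h_0=\lambda t_s^2/2+h\gamma^{t_s}(\lambda t_s-1).$$
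Since $\lambda t_s<1$, we have $h_0\le h$. Put $U(q,x)=V^*(q,x)+c(hq+h_0)$. Equation (1) becomes
$$U(q,x)=\max_a\{r_a+cb_a-cm_aq+F_a(q)\},\qquad F_a(q)=\mathbb E[\gamma^\tau U(q',x')],\tag{3}$$
where, suppressing the arguments $(x,a)$,
$$m_a=\mu-(1-\beta)h,\qquad b_a=(1-\beta)h_0-h\,\mathbb E[\gamma^\tau(q'-q)]-\lambda\mu_2/2.$$
This gives the stated form of $Q^*$, with $\alpha_a=r_a+c(b_a-h_0)$.

We have $m_S=b_S=0$. Since $q'-q\ge-1$, we also have $b_a\le h$. Jensen's inequality gives $\beta\ge\gamma^\mu$, and $t/(1-\gamma^t)$ is increasing in $t$. Thus $\mu\ge(1-\gamma^\mu)h\ge(1-\beta)h$, so $m_a\ge0$.

Consider functions that are nonnegative and convex in $q$, with unit decrements in $[0,c(\bar h-h)]$. The operator in (3) preserves this class:

- Action $S$ preserves nonnegativity.
- Convexity is preserved because the law of $(\tau,q'-q,x')$ does not depend on $q$.
- Each expression in braces has decrements between $0$ and $c[m_a+\beta(\bar h-h)]=c(\mu+\beta\bar h-h)\le c(\bar h-h)$.

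Value iteration from zero shows that $U$ belongs to the class.

Let $U_0=\max_xU(0,x)$. By (3),
$$U_0\le r_H+ch+\rho\,[U_0+c(\bar h-h)]\le\bar r+\rho U_0.$$
For $q\ge1$ we have $q'\ge0$, so $0\le F_a(q)\le\rho U_0\le D$. The rest of (i) is inherited from $U$.

For (ii), let $a$ be slower than $a'$. Note that $\beta(x,a)\ge\gamma^{\mu(x,H)}$ and $t_s/(1-\gamma^{t_{\max}})\le h\le t_s/(1-\rho)$. Condition $(G_\kappa)$ therefore gives
$$m_a-m_{a'}\ge\Delta(x)+\gamma^{\mu(x,H)}h-\bar\beta h\ge\bar\beta[\kappa\bar h+(1-\kappa)h]-\bar\beta h=\kappa\bar\beta(\bar h-h).\qquad\square$$

## Appendix B. Proof of Lemma 2 [*Convex approximation*]

(i) Place a knot at $1$ and at the first point where $F=F(1)-jD/J_+$, for each $1\le j<J_+$ for which there is such a point. Join the knots by chords and continue with a constant. The result is convex and lies above $F$. On each piece, $F$ varies by at most $D/J_+$.

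(ii) Let $u$ be minus the right derivative of $F$, and put $\Lambda=\ln(1/\kappa)$. If $J=0$ or $\kappa=1$, take
$$\hat F(q)=F(1)-\int_1^q\min\{u(t),\kappa\bar u\}\,dt.$$
Since $(u-\kappa\bar u)^+\le(1-\kappa)u$, the error is at most $(1-\kappa)D\le\Lambda D$.

Otherwise, let $p$ be the first point at which $u\le\kappa\bar u$. It is finite because $F$ is bounded. On $[1,p)$, the function
$$\frac{F(1)-F(q)}D+\frac{\ln(\bar u/u(q))}\Lambda$$
is a sum of two nondecreasing terms and takes values in $[0,2)$. Divide $[0,2)$ into $J$ equal intervals. Replace $F$ by its chord over each preimage, and leave it unchanged on $[p,\infty)$. This preserves convexity.

On one preimage, let $d$ be the drop of $F$, and let $\ell=\ln(\sup u/\inf u)$. Then $d/D+\ell/\Lambda\le2/J$, so $d\ell\le D\Lambda/J^2$. The line through the right endpoint with slope $-\inf u$ lies below $F$ on this interval. The chord error is therefore at most $d(1-e^{-\ell})\le d\ell$. □

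## Appendix C. Proof of Lemma 3 [*Policies with few switches*]

Let $J=\lfloor(k-3)/6\rfloor$, so that $6J+3\le k$ and $J_+\ge k/14$. Fix $x$ and interpolate each $F_a$ linearly between integers. Apply the same part of Lemma 2 to all actions, choosing the part with the smaller error bound. For $\kappa=0$, use part (i).

Replacing $F_a$ by $\hat F_a$ in Lemma 1 gives convex functions $\hat Q_a$ with
$$0\le\hat Q_a(q)-Q^*(q,x,a)\le\epsilon:=196D\phi(k,\kappa).$$
For $q\ge1$, let $\pi(q,x)$ be the fastest maximizer of $\hat Q_a(q)$. For $q\le0$, let $\pi$ be optimal. Every chosen action is within $\epsilon$ of maximizing $Q^*$, so the residual bound gives $V^*-V^\pi\le\epsilon/(1-\rho)$.

To count switches, let
$$E_a=\{q\in[1,\infty):\hat Q_a(q)\ge\hat Q_{a'}(q)\text{ for every slower }a'\}.$$
Then $\pi(q,x)$ is the fastest $a$ with $q\in E_a$, and $E_H=[1,\infty)$. Each switch therefore changes one of at most three indicators. On a closed interval where $\hat Q_a$ is affine, $E_a$ is a sublevel set of a convex function. Its indicator changes at most twice there.

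Under part (i) with $J\ge1$, this gives at most $6J$ switches. With $J=0$, all the $\hat Q_a$ are affine, and there are at most three switches.

Under part (ii), consider the final half-line of $\hat F_a$. For every slower $a'$, Lemma 1(ii) shows that $\hat Q_{a'}-\hat Q_a$ has slope at most $-c(m_{a'}-m_a)+\kappa\bar u\le0$ there. The indicator of $E_a$ thus changes at most once on that half-line. The total is at most $3(2J+1)\le k$. □

## Appendix D. Proof of Lemma 4 [*Empty queue and small penalty rates*]

(i) Let $\zeta_j$ be the time of the $j$th decision epoch, with $\zeta_0=0$. Under (A1) and any policy, possibly history dependent, induction gives
$$\mathbb E[\gamma^{\zeta_j}]\le\rho^j,\qquad \mathbb E[\gamma^{\zeta_j}|q_j|]\le\rho^j|q|+j\rho^{j-1}(1+\lambda t_{\max}).$$
Summing the rewards yields
$$|V^\pi(q,x)|\le C'(1+c|q|).\tag{4}$$
The same bound holds with waiting, after including its mean $1/\lambda$ in $t_{\max}$ and its discount $\lambda/(\lambda-\ln\gamma)$ in $\rho$. In both cases, $C'$ has the stated dependence.

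Couple the two models until the first epoch with an empty queue. At least $q$ decisions precede that epoch, so its expected discount is at most $\rho^q$. The continuation values there differ by at most $2C'$. This proves the bound for each policy. Taking suprema over policies with a prescribed first action proves it for $Q^*$.

(ii) The function $v(\cdot,x)$ is a maximum of finitely many affine policy values with slopes in $[-\bar h,0]$. Hence $(q,x)\mapsto v(cq,x)$ satisfies (1) to within
$$c\,[\tfrac\lambda2\max\mu_2+\bar h(1+\lambda t_{\max})].$$
The residual bound gives $Q^*(q,x,a)=g(cq,x,a)+O(c)$, uniformly in the state. Continuity of $g$ and part (i) complete the proof. □

## Appendix E. Proof of Lemma 5 [*Alternating instances*]

**Parameters.** Put $\theta=\rho/(1-\rho)\le1/3$, and distinguish two cases.

| Case | $b$ | $w_0$ | $A$ | $B$ | $i_0$ |
|---|---|---|---|---|---|
| I: $\kappa>1/6$ | $1/3$ | $\kappa\rho$ | $\kappa\theta$ | $\kappa\theta$ | $2k+1$ |
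| II: $\kappa\le1/6$ | $2\kappa$ | $\rho/2$ | $\rho/2$ | $\rho b$ | $1$ |

In both cases, define
$$w=\frac{\rho-w_0}k,\qquad \omega=\Big(\frac2{3b}\Big)^{1/(2k-1)},\qquad d=\frac A{1-w/2},\qquad \delta=B+\frac{wb}{\omega+1}.$$
For $1\le i\le2k$, put $T_i=b\omega^{i-1}\in[b,2/3]$ and $z_i=d/T_i$. We have
$$0<d\le\theta,\qquad \kappa\theta<\delta<b\le1/3.\tag{5}$$
In Case I, this follows from $w\le(1-\kappa)\rho$, which gives $1-w/2\ge\kappa$ and $\delta<\theta$. In Case II, use $d\le\rho$, $B=2\kappa\rho\ge\kappa\theta$ and $\delta\le2\rho b$.

**The instance.** Let $K$ be a large integer and $M=2kK+1$. The cognitive states are $0,\dots,M$, with $x^*=0$. For $1\le i\le2k$, block $i$ is $\{(i-1)K+1,\dots,iK\}$. Fix any $\lambda>0$ and set
$$r_H=1,\qquad r_N=1-d,\qquad \gamma=e^{-K^3},\qquad t_s=\frac b{2M},$$
$$\lambda_f(N)=K^5,\qquad \lambda_f(H)=2K^5,\qquad \lambda_b(R)=M/b.$$
The rates in the opposite directions are zero. Resting from $y$ takes an Erlang time with mean $by/M$ and second moment $b^2y(y+1)/M^2$.

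Write $t_{i,a}=(i-\frac12)K/\lambda_f(a)$. The service times are as follows.

- In block $i$, $N$ takes time $b$ and $H$ takes time $b+T_i$.
- At $M$, $N$ takes time $2/3$. Action $H$ takes time $K^{-4}$ with probability $\rho$, and has mean $1$.
- At $0$, $H$ takes time $t_{i,H}$ with probability $w$ for each even $i\le2k$, and has mean $2\delta$.
- At $0$, $N$ takes time $t_{i,N}$ with probability $w$ for each odd $i\le2k$. It takes time $t_{i_0,N}$ with additional probability $w_0$, and has mean $\delta$.

In each of the three random laws, the remaining probability lies on one *long* atom that gives the stated mean. The other atoms are of order $K^{-4}$, and we call them *short*. Their total probability is at most $\rho$.

**The assumptions.** Let $K$ be large. By (5), the mean service times are nondecreasing in $x$, the means are ordered as in (A2), and $t_{\max}=1$. The second moments are also ordered:

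- at $0$, $\mu_2(0,N)\to\delta^2/(1-\rho)<4\delta^2\le\mu_2(0,H)$;
- in the blocks, $\mu_2(y,R)<b^2=\mu_2(y,N)<\mu_2(y,H)$;
- at $M$, $\mu_2(M,R)\le2/9<4/9=\mu_2(M,N)<1\le\mu_2(M,H)$.

The three random service laws have $\beta\le\rho e^{-1/(4K)}+e^{-\Omega(K^3)}<\rho$. All other pairs $(x,a)$ have $\beta=O(K^{-2})$. This proves (A3).

In the blocks, $\Delta(y)\ge b/(2M)$ and $\bar\beta(y)=O(K^{-2})$, so $(G_\kappa)$ holds there. At $0$ and $M$, its right side is at most $\kappa\theta+o(1)$, while $\Delta(0)\to\delta$ and $\Delta(M)\to b$. By (5), it holds at these states too.

**The frozen values.** Fix $0<z\le z_1=d/b$ and let $K\to\infty$. The values $v(z,\cdot)$ are uniformly bounded. We have $r_N-bz\ge1-2d>0$, so resting and skipping are not optimal in the blocks. Uniformly over block $i$,
$$v(z,y)\to v_i(z):=r_N-bz+d(1-z/z_i)^+.$$
State $M$ is absorbing during service, so
$$v(z,M)\to\max\{(1+\theta)(1-z),\ 1-d-2z/3,\ 0\}.$$
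In Case I, the first term is the largest. Indeed, $z\le3d\le1$, and the first term exceeds the second by
$$\theta+d-z(\theta+1/3)\ge\theta(1-3d)\ge0.$$

The discount of a short service tends to $1$, and that of a long service tends to $0$. During time $t_{i,a}$, the chain makes a Poisson number of forward steps with mean $(i-\frac12)K$, stopping at $M$. With probability tending to $1$, it ends in block $i$, or at $M$ if $i=2k+1$.

The additional atom of $N$ thus contributes $\kappa\theta(1-z)$ in Case I and $\frac\rho2(1-2bz)$ in Case II. Both equal $A-Bz$. It follows that
$$g(z,0,H)-g(z,0,N)\to d-A-(\delta-B)z-wd\,\Psi(z),\tag{6}$$
where $\Psi(z)=\sum_{j=1}^{2k}(-1)^{j+1}(1-z/z_j)^+$. Also, $\lim g(z,0,H)\ge1-2\delta z\ge1/3$, whereas $g(z,0,S)\to0$.

Summing a geometric series gives
$$\Psi(z_i)=\frac12-\frac{\omega^{1-i}}{\omega+1}+(-1)^i\xi,\qquad \xi=\frac{\omega-1}{2(\omega+1)}.$$
Since $d\omega^{1-i}=bz_i$, the definitions of $d$ and $\delta$ reduce the limit in (6) at $z_i$ to $(-1)^{i+1}wd\xi$. The best action therefore alternates, with limiting margin $wd\xi<1/3$.

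**The margin.** We have $\xi=\frac12\tanh(\frac12\ln\omega)$ and $\tanh t\ge\frac34\min\{t,1\}$ for $t\ge0$. Hence
$$\xi\ge\frac38\min\Big\{\frac{\ln(2/(3b))}{4k},1\Big\}.$$
In Case I, $w=(1-\kappa)\rho/k$, $d\ge\kappa\rho$, and $\kappa(1-\kappa)\ge\kappa^2\ln(1/\kappa)\ge\ln(1/\kappa)/36$. Thus
$$wd\xi\ge\frac{3\ln2}{1152}\,\frac{\rho^2\ln(1/\kappa)}{k^2}>\frac{\rho^2\phi}{600}.$$
In Case II, $w=\rho/(2k)$, $d\ge\rho/2$, and $\ln(1/(3\kappa))\ge\frac13\ln(1/\kappa)$. Thus $wd\xi\ge\rho^2\phi/128$. In both cases, a sufficiently large $K$ gives the lemma. □

## Appendix F. Proof of Theorem 2 [*Two cognitive states*]

We give state $1$ a single kink and encode the sequence in the chances that arrivals carry the queue past it.

**The instance.** Put $\theta=\rho/(1-\rho)$, fix $\kappa'\in(\kappa,1)$, and let $\delta=\kappa'\theta<1/3$. For $1\le i\le n$, let $\epsilon_i=1$ if $a_{n+1-i}=H$, and $\epsilon_i=-1$ otherwise. Solving a Vandermonde system and scaling the solution gives $\eta>0$ and $\nu_1,\dots,\nu_{n+1}$ with
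$$\sum_j\nu_j=0,\qquad \sum_j\nu_jj^i=\eta\epsilon_i\quad(1\le i\le n),\qquad \sum_je^j|\nu_j|\le(1-\kappa')\rho.\tag{7}$$
Write $\nu_j^+$ and $\nu_j^-$ for the positive and negative parts.

Let $K=q_0+n-1$. The cognitive states are $x^*=0$ and $1$. Set
$$r_H=1,\quad \gamma=e^{-K},\quad t_s=K^{-1/2},\quad \lambda_f(N)=e^{2K},\quad \lambda_f(H)=2e^{2K},\quad \lambda_b(R)=3,$$
with zero rates in the opposite directions. The service times are as follows, where one long atom again completes each random law.

- At $1$, $N$ takes time $2/3$. Action $H$ takes time $e^{-K}$ with probability $\rho$, and has mean $1$.
- At $0$, $H$ takes time $j/K$ with probability $e^j\nu_j^+$ for each $j$, and has mean $2\delta$.
- At $0$, $N$ takes time $j/K$ with probability $e^j\nu_j^-$ for each $j$, takes time $e^{-K}$ with probability $\kappa'\rho$, and has mean $\delta$.

**The assumptions.** Let $K$ be large. The rest time is exponential with mean $1/3$ and second moment $2/9$. Also, $\mu_2(0,N)\le\delta^2/(1-\rho)+o(1)<4\delta^2$. Hence (A2) holds, the mean service times increase in $x$, and $t_{\max}=1$.

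We have $\beta(1,H)\le\rho\exp(-Ke^{-K})+e^{-K}<\rho$. Both services at $0$ have $\beta\le\kappa'\rho+(1-\kappa')\rho/e+o(1)<\rho$. The other values of $\beta$ tend to zero, so (A3) holds. Finally, $\Delta(0)\to\delta$ and $\Delta(1)\to1/3$. Both limits exceed $\kappa\theta$, which gives $(G_\kappa)$.

**Choice of $r_N$ and $c$.** Below, $C_1,C_2,C_3$ are bounded as $K\to\infty$ and do not depend on $q$, $c$ or $r_N$. The affine solution of $\ell(q)=\mathcal R(q,1,H)+\rho\,\ell(q-1)$ is
$$\ell(q)=(1+\theta)(1-cq)+cC_1.$$
Let $Y_j$ be Poisson with mean $\lambda j/K$. For a function $V$ on $\mathbb Z$, define
$$\mathcal D[V](q)=\mathcal R(q,0,H)-\mathcal R(q,0,N)-\kappa'\rho V(q-1)+\sum_j\nu_j\,\mathbb E V(q-1+Y_j).$$
Since $\kappa'\rho(1+\theta)=\delta$ and $\sum_j\nu_j=0$, the terms in $q$ cancel when $V=\ell$. This leaves $\mathcal D[\ell]=1-r_N-\delta+cC_2$. Set $r_N=1-\delta+cC_2$, so that $\mathcal D[\ell]=0$.

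With $\sigma=\theta+1/3$, we then have $\mathcal R(q,1,N)-\ell(q)=\sigma cq-\delta-\theta+cC_3$. Set $c=(\delta+\theta)/(\sigma K+C_3)$, so that
$$\mathcal R(q,1,N)-\ell(q)=\sigma c(q-K).\tag{8}$$
For large $K$ we have $c>0$ and $0<r_N<1$. Moreover, $cK\to(\delta+\theta)/\sigma<1$.

**The value at state $1$.** Write $\simeq$ for equality up to an error smaller than every inverse power of $K$, uniformly over the stated range of $q$. The bound (4) holds uniformly in $K$.

For $0\le q\le1/c$, resting and skipping at state $1$ have action values at most $o(1)$. In contrast, $Q^*(q,1,N)\ge1/3-\delta-o(1)$, which is bounded away from zero. Put $\psi=V^*(\cdot,1)-\ell$. On this range, (1) and (8) give
$$\psi(q)\simeq\max\{\rho\psi(q-1),\ \sigma c(q-K)\}.$$
The function $\sigma c(q-K)^+$ solves this recursion exactly. The recursion contracts errors by $\rho$ at each step, and $\psi(0)$ is bounded. Therefore
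$$\psi(q)\simeq\sigma c(q-K)^+\qquad(K/2\le q\le1/c).\tag{9}$$

**The decision at state $0$.** Take $q=K+2-i$ with $1\le i\le n$. Every short service moves the cognitive state to $1$ with probability $\simeq1$. The atom $j/K$ has discount $e^{-j}$, the atom $e^{-K}$ has discount $\simeq1$, and the long atoms have discount $\simeq0$. Hence
$$Q^*(q,0,H)-Q^*(q,0,N)\simeq\mathcal D[V^*(\cdot,1)](q).$$
By (9), $\psi(q-1)\simeq0$. By (4) and the Poisson tail, outcomes with $q-1+Y_j>1/c$ contribute $\simeq0$. Using $\mathcal D[\ell]=0$, we obtain
$$Q^*(q,0,H)-Q^*(q,0,N)\simeq\sigma c\sum_j\nu_j\,\mathbb E(Y_j+1-i)^+.$$
Now $\mathbb E(Y_j+1-i)^+=(\lambda j/K)^i/i!+O(K^{-i-1})$. By (7), the difference of the action values is
$$\sigma c\,(\lambda/K)^i\big[\eta\epsilon_i/i!+O(1/K)\big].$$
It has sign $\epsilon_i$ and order $K^{-i-1}$. Skipping is not optimal, since $Q^*(q,0,H)\ge1-2\delta-o(1)$ and $Q^*(q,0,S)=o(1)$.

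Taking $i=n+1-l$ gives $q=q_0+l$ and the unique optimal action $a_l$. By Lemma 4(i), allowing the queue to empty changes the action values by $O(\rho^{K-n})$. This preserves all the strict comparisons. □

## Appendix G. Proof of Theorem 3 [*Deterministic service times*]

Here the interlacing kinks come from the two sides of the Yerkes–Dodson curve.

**A signed measure.** For $s>0$, let $\nu$ be the normal law $\mathcal N(3s,1)$ minus the normal law $\mathcal N(s,1)$. Its density is negative below $2s$ and positive above. The number $P=-\nu((0,2s])$ tends to $1$ as $s\to\infty$. Fix $s$ with $P>\kappa$, and put $\eta=-\nu((-\infty,0))/k>0$. Then $\nu((2s,\infty))=P+k\eta$.

Define a step function $\iota$ on $\mathbb R\setminus\{0\}$ that is nondecreasing in distance from zero on each side:

- On $(0,2s]$, it equals $0$.
- On $(-\infty,0)$, it takes the values $1,3,\dots,2k-1$ on intervals of mass $-\eta$ each.
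- On $(2s,\infty)$, it takes the values $2,4,\dots,2k-2$ on intervals of mass $\eta$ each, and then the value $2k$.

Writing $\nu_j=\nu(\{\iota=j\})$, we have
$$\sum_j\nu_j(i-j)^+=-Pi-\eta\lfloor i/2\rfloor\qquad(i=0,\dots,2k).\tag{10}$$

**The instance.** Use cognitive states $-M,\dots,M$, with $x^*=0$. During service, the backward rate is $\sigma^2/2$. The forward rate is $\sigma^2/2+s\sigma$ under $N$ and $\sigma^2/2+3s\sigma$ under $H$. During rest, the backward rate is $1/2$ and the forward rate is zero.

Starting from $0$, let $\tilde\nu$ be the law of the chain at time $1$ under $H$ minus its law under $N$. Put $\tilde\nu_j=\tilde\nu(\{y\ne0:\iota(y/\sigma)=j\})$. Without boundaries, each position is a difference of independent Poisson variables. After division by $\sigma$, these positions converge in law to the two normal laws above. We can therefore fix $\sigma$, and then $M$, so large that:

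- (10) holds for $\tilde\nu_j$ with error less than $\eta/4$;
- $\iota(M/\sigma)=2k$;
- $d:=P+\eta/2-\tilde\nu(\{0\})$ is positive.

Since $P>\kappa$, we can next fix $T\ge2M$ with
$$\delta:=(P+\eta/2)T+\eta/4>\kappa(T+2k+1).\tag{11}$$
Put $T_0=0$ and $T_y=T+\iota(y/\sigma)$ for $y\ne0$. Set $t_s=1$, $r_H=1$ and $r_N=1-\gamma d$, and take any $\lambda\in(0,1)$.

At $y\ne0$, actions $N$ and $H$ take times $1+T_y$ and $2+T_y$. At $0$, they take times $1+\gamma\delta$ and $1+2\gamma\delta$. Let $\rho=\max_x\bar\beta(x)$. We now let $\gamma\to0$, so that $\rho\to0$.

**The assumptions.** For small $\gamma$, the service times are unimodal and $t_{\max}=T+2k+2$. Resting from $y>0$ has mean $2y$ and second moment $4y(y+1)<(1+T)^2$. This gives (A2).

For $y\ne0$ we have $\Delta(y)\ge1$, so $(G_\kappa)$ holds there for small $\gamma$. At $0$, we have $\Delta(0)=\gamma\delta$ and $\bar\beta(0)=\gamma$. Since $\gamma^{\gamma\delta}\to1$, the two sides of $(G_\kappa)$, divided by $\gamma$, tend to $\delta+1$ and $\kappa(T+2k+1)+1$. The condition follows from (11).

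**Alternation.** For fixed $z>0$, (2) gives $v(z,y)\to-z+(1-zT_y)^+$. Both service times at $0$ tend to $1$, and $\tilde\nu$ has total mass zero. Hence
$$\frac{g(z,0,H)-g(z,0,N)}\gamma\to d-\delta z+\sum_y\tilde\nu(\{y\})(1-zT_y)^+.$$
At $z=1/(T+i)$, this limit multiplied by $T+i$ equals
$$(P+\eta/2)\,i-\eta/4+\sum_j\tilde\nu_j(i-j)^+.$$
By (10), this differs from $(-1)^{i+1}\eta/4$ by less than $\eta/4$. Also, $g(z,0,H)-g(z,0,S)\to1$.

For small $\gamma$, the unique best action at $x^*$ therefore alternates between $N$ and $H$ at the $2k+1$ points $z=1/(T+i)$. Fix such a $\gamma$ with $\rho\le1/4$. For small $c$, Lemma 4(ii) gives at least $2k$ switches in both models. □
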